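# LEARNING THE NORMALISING CONSTANTS OF SIMULATED TEMPERING IS ASYMPTOTICALLY FREE UNDER RAPID LOCAL MIXING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Simulated Tempering in dimension $d$ when the normalising constants are unknown and are estimated by regression while the chain runs. We assume a finite-range log-density on a lattice, and local within-temperature sweeps which are smooth in the temperature, non-degenerate, and coalesce in polylogarithmic time. We prove that, after a pilot of polylogarithmically many sweeps, the adaptive chain can be coupled to the chain which knows the exact constants. With probability tending to one, their temperatures agree at every one of the first $d\,\mathrm{polylog}(d)$ steps, and their configurations agree at all but $d^{1/2+o(1)}$ of these steps. For product targets with immediate within-temperature mixing, the known diffusion limit, the 0.234 rule and the factor-of-two advantage over Metropolis-coupled MCMC therefore hold without knowledge of the constants. By contrast, any method which fixes its weights after $k$ samples can starve one temperature by a factor $\exp(\sqrt{d/k}/8)$.

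*Key words and phrases.* Simulated tempering, Adaptive MCMC, Optimal scaling, Normalising constants.

## 1. Introduction

The Simulated Tempering algorithm [13, 9] is used both to sample from difficult distributions and to estimate ratios of normalising constants. Let
$$\pi_\beta(dx)=\mathcal Z(\beta)^{-1}e^{\beta H(x)}\nu(dx)$$
be tempered distributions on a $d$-dimensional space. The algorithm alternates between an update of $x$ preserving $\pi_\beta$ and a proposal to move $\beta$ to a neighbour $\beta'$ on a fixed ladder. Ideally this proposal is accepted with probability
$$1\wedge e^{(\beta'-\beta)H(x)}\mathcal Z(\beta)/\mathcal Z(\beta').$$
Since $\mathcal Z$ is rarely known, we call this the *oracle chain*.

The optimal scaling theory of Simulated Tempering is a theory of the oracle chain. For product targets, Atchadé, Roberts and Rosenthal [2] showed that the expected squared jumping distance (ESJD) is maximised by spacings of order $d^{-1/2}$ with acceptance rate 0.234. They also showed that the maximal ESJD is twice that of Metropolis-coupled MCMC (MCMCMC). Roberts and Rosenthal [18] then obtained a diffusion limit on the time scale $d$, assuming that $x$ is reset to equilibrium at each step.

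As [2] points out, the comparison with MCMCMC is lost when the constants are wrong. Sections 4.2 and 4.3 of that paper raise the possibility of learning them during the run, in particular by averaging the observed values of $H$ to estimate $(\log\mathcal Z)'$. What does this learning cost?

There is good reason to expect a high price. From $k$ samples one obtains $\log\mathcal Z$ with an error of order $\sqrt{d/k}$, and this error enters the stationary distribution through an exponential. So the weights remain badly wrong until the chain has run for about as long as the oracle needs to cross the whole ladder.

Our main result (Theorem 1) shows that, for a natural regression estimate, there is asymptotically no price at all. It applies to finite-range targets whose within-temperature sweeps are local, smooth, non-degenerate and coalesce in polylogarithmic time. It assumes neither a product form nor a reset. After a polylogarithmic pilot, the adaptive temperature path is within $o(1)$ of the oracle's in *total variation*, for $d\,\mathrm{polylog}(d)$ steps. In addition, the standardised error of the estimated log normalising constant is asymptotically normal and independent of that path.

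Section 3 applies this to product targets and to the two-dimensional Ising model above its critical temperature. Section 4 shows that no method can achieve the same after stopping its adaptation. Critical points, and modes with different free energies, are not covered.

### 1.1. Toy Example.

Let $G_1,G_2,\ldots$ be independent $N(M,1)$ variables, representing the scaled log-densities seen at one temperature. The oracle bases its decisions on $G_{t+1}-M$.

If we replace $M$ by the mean $\bar G_k$ of the first $k$ values, then all later decisions share the same error. That error acts as a drift, and its effect accumulates.

If instead we keep updating the mean, the decisions are based on $G_{t+1}-\bar G_t$. These recursive residuals [4] are *independent* $N(0,1+1/t)$ variables, and those with $t<T$ are independent of $\bar G_T$. The relative entropy of the whole sequence $t\ge k$ with respect to independent standard normals is
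$$\tfrac12\sum_{t\ge k}\big(t^{-1}-\log(1+t^{-1})\big)\le \frac1{2k}.$$
So the estimate is always wrong, but its error cannot be detected from the decisions.

In a real chain the observations are dependent and non-Gaussian. They are taken at temperatures chosen by earlier decisions, and they lag behind those temperatures. We must show that the cancellation survives all of this.

## 2. Simulated Tempering with Learned Constants

Fix an integer $D\ge1$ and constants $a\ge1$ and $\chi\in[0,1)$. Put $B=[\chi,1]$, $L=(\log d)^a$ and $b=\lceil L\rceil$. All other objects may depend on $d$.

The coordinates of $x$ are indexed by $d$ sites in $\mathbb Z^D$ and take values in a standard Borel space. The measure $\nu$ is a product measure with $0<\mathcal Z(\beta)<\infty$ on $B$. The *ladder* is a finite subset of $B$ whose spacings lie between $1/(L\sqrt d)$ and $L/\sqrt d$.

A *sweep* is a Markov kernel $P_\beta$ preserving $\pi_\beta$. It need not be reversible. Write $G=H/\sqrt d$, and for the stationary $P_\beta$-chain let
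$$M(\beta)=\mathbb E\,G(x_0),\qquad I(\beta)=\mathrm{Var}\,G(x_0),\qquad c(\beta)=\sum_{j\ge1}\mathrm{Cov}\big(G(x_0),G(x_j)\big),\qquad V=I+2c.$$
Then $(\log\mathcal Z)'=\sqrt d\,M$ and $M'=\sqrt d\,I$. We make the following assumptions for all $\beta\in B$.

**(A1) Locality.** $H=\sum_iH_i$, where $|H_i|\le L$ and $H_i$ depends only on sites within distance $L$ of $i$. A sweep consists of at most $L$ layers. In each layer the sites are updated independently given the current configuration, site $i$ by a kernel $p_{i,\beta}(x,\cdot)$ depending only on sites within distance $L$ of $i$.

**(A2) Smoothness.** Each map $\beta\mapsto p_{i,\beta}(x,\cdot)$ extends holomorphically to the complex $1/L$-neighbourhood of $B$, with values in the complex measures of total variation norm at most 2.

**(A3) Coalescence.** A sweep can be realised as a random map $F_\beta(x,\omega)$, where $\omega=(\omega_i)$ has independent components whose law does not depend on $\beta$, and $F_\beta(x,\omega)_i$ depends only on $(x_k,\omega_k)$ for $|k-i|\le L^2$. For independent copies $\omega^1,\ldots,\omega^b$, there is an event of probability at least $1-d^{-20}$ on which
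$$F_{\beta_b}(\cdot,\omega^b)\circ\cdots\circ F_{\beta_1}(\cdot,\omega^1)$$
is a constant map for every choice of $\beta_1,\ldots,\beta_b\in B$ within $d^{-1/4}$ of $\beta$.

**(A4) Non-degeneracy.** $V(\beta)\ge1/L$, and the variance of $G$ under $P_\beta(x,\cdot)$ is at least $1/L$ for every $x$.

### 2.1. The Algorithm.

The chain starts at any ladder point $\beta_1$, with $x_0$ obtained by $b$ sweeps at that temperature. At step $t$ it draws $x_t\sim P_{\beta_t}(x_{t-1},\cdot)$. It then proposes each neighbour $\beta'$ of $\beta_t$ with probability $1/2$, rejecting proposals off the ladder, and accepts with probability
$$1\wedge\exp\Big(\sqrt d\int_{\beta_t}^{\beta'}\big(G(x_t)-\hat M(u)\big)\,du\Big).\tag{1}$$
The result is $\beta_{t+1}$. The choice $\hat M=M$ gives the oracle chain.

To define the adaptive choice, let $m=\lceil(\log d)^{a_1}\rceil$ and $n=\lceil(\log d)^{a_2}\rceil$. Let $u_1,\ldots,u_m$ be the Chebyshev points of $B$, and let $\varphi(\beta)\in\mathbb R^m$ be the vector of their Lagrange polynomials.

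*Pilot.* At each $u_k$, make $2n^6$ independent runs of $2b$ sweeps, keeping the last $b+1$ values of $G$ in each. From the first $n^6$ runs, estimate $I(u_k)$ and $c(u_k)$ by sample covariances up to lag $b$. Interpolate to obtain polynomials $\hat I$, $\hat c$ and $\hat V=\hat I+2\hat c$. (If $\hat I$ or $\hat V$ fails to be positive, proceed arbitrarily.) Let $\bar G_k$ be the mean final value of $G$ in the other $n^6$ runs. The pilot uses $4bmn^6=\mathrm{polylog}(d)$ sweeps in all, far fewer than one per temperature on a ladder spanning $B$.

*Adaptation.* Divide time into batches of $n$ steps. During batch $j+1$, use $\hat M=\varphi^\top\hat A_j^{-1}\hat S_j$, where $\tilde\varphi=\varphi/\hat V$ and
$$\hat A_j=\hat A_0+\sum_{t\le jn}\tilde\varphi(\beta_t)\varphi(\beta_t)^\top,\qquad \hat A_0=\mathrm{diag}\big(n^6/\hat I(u_k)\big),$$
$$\hat S_j=\hat A_0\bar G+\sum_{t\le jn}\tilde\varphi(\beta_t)G(x_t)+\sqrt d\int_{\beta_1}^{\beta_{jn+1}}\tilde\varphi(u)\,\hat c(u)\,du.\tag{2}$$
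This is weighted least squares regression of the observed $G$ on the temperature. The integral in (2) corrects for the lag of $x_t$ behind $\beta_t$. The algorithm uses only sweeps and evaluations of $H$.

### 2.2. Main Result.

Let $J=\lceil dL/n\rceil$ and $T=Jn$. After $T$ steps, we estimate $R=\log\mathcal Z(1)-\log\mathcal Z(\chi)$ by $\hat R$, with nominal variance $\hat s^2$, where
$$\hat R=z^\top\hat A_J^{-1}\hat S_J,\qquad \hat s^2=z^\top\hat A_J^{-1}z,\qquad z=\sqrt d\int_B\varphi(u)\,du.$$

**Theorem 1.** *Assume (A1)–(A4). There are constants $a_1,a_2$, depending only on $a$, $D$ and $\chi$, with the following property. One can construct on one probability space the adaptive chain $(\beta_t,x_t)$, an oracle chain $(\beta^*_t,x^*_t)$ started at the same temperature, and a standard normal variable $\zeta$ independent of the oracle chain, so that with probability tending to one as $d\to\infty$:*

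*(i) $\beta_t=\beta_t^*$ for every $t\le T+1$;*

*(ii) $x_t=x_t^*$ at the end of every batch, and for all but at most $n\sqrt d$ values of $t\le T$;*

*(iii) $|(\hat R-R)/\hat s-\zeta|\le1/\log d$.*

The proof occupies Sections 2.3–2.6. The main step (Lemma 2) is that an error in $\hat M$ has nearly the same effect on a batch as an exponential tilt of the oracle's law. Once the errors are written as tilts, they can be integrated out as in the toy example.

We write $X\lesssim Y$, or $X=\tilde O(Y)$, if $|X|\le(\log d)^CY$ for large $d$, where $C$ **does not depend on $a_2$**. We write $\lesssim_n$ and $\tilde O_n$ when fixed powers of $n$ are also allowed. We choose $a_2$ last, so large that every quantity below which is $\tilde O(n^{-\gamma})$ with $\gamma>0$ is at most $1/\log d$. "With high probability" means with probability tending to one. For a positive definite matrix $A$, put $|v|_A^2=v^\top Av$.

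### 2.3. Local Estimates.

A *local sum* is a function $d^{-1/2}\sum_i\Theta_i$, where $\Theta_i\lesssim1$ and $\Theta_i$ depends only on variables within distance $\tilde O(1)$ of $i$. Applying $\tilde O(1)$ sweeps to a local sum gives a local sum. We use two facts.

**(F1)** By McDiarmid's inequality, a local sum of independent variables is sub-Gaussian about its mean, with scale $\tilde O(1)$.

**(F2)** A bounded function of $\tilde O(1)$ sites, evaluated after $\tilde O(1)$ sweeps, involves only $\tilde O(1)$ site updates. By (A2) and Cauchy's inequality, each update has total variation norm $1+\tilde O(\mathrm{dist}(\beta,B))$ near $B$. So the expectation of such a function is holomorphic and bounded when the temperatures range over a neighbourhood of $B$ of radius $\gtrsim1$. In particular, its first two derivatives are $\tilde O(1)$.

Both facts hold for up to $n$ sweeps, with $\tilde O_n$ in place of $\tilde O$.

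**Lemma 1.** *(a) If $a_1$ is large enough, each of $M,I,c,V$ is within $d^{-10}$ of its interpolating polynomial on $B$. Moreover $I,c,V\lesssim1$ and $M''\lesssim\sqrt d$, and changing $\beta$ by $\delta$ changes $I,c,V$ by $\tilde O(|\delta|+d^{-10})$.*

*(b) Let the temperatures follow any non-anticipating nearest-neighbour rule, and let $\Theta$ be a local sum, possibly depending on $\beta_t$. Given the history up to time $t-b$, with probability at least $1-d^{-15}$,*
$$\Theta(x_t)-\pi_\beta\Theta\lesssim1\qquad\text{for all }\beta\in B\text{ with }|\beta-\beta_t|\le L/\sqrt d.$$

*Proof.* (a) By (A3), we may replace $\pi_\beta$ by the result of $b$ sweeps from a fixed configuration, and truncate the series for $c$ at lag $b$, with errors $O(d^{-15})$. Then $M/\sqrt d$, $I$ and $c$ become sums of $\tilde O(d)$ local expectations or covariances, divided by $d$. By (F2) they are holomorphic and $\tilde O(1)$ on a neighbourhood of radius $\gtrsim1$.

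For such functions, Chebyshev interpolation converges geometrically with ratio $1-1/\tilde O(1)$, and the Lebesgue constant is $O(\log m)$ [21, Theorems 8.2 and 15.2]. This gives every claim except the one about $M''$. That quantity is $d$ times the third central moment of $G$, and the moment is $\tilde O(d^{-1/2})$ by the same replacement and local dependence.

(b) At most $3^b$ schedules are possible during the last $b$ sweeps. For each fixed schedule, (F1) shows that $\Theta(x_t)$ is within $\tilde O(1)$ of its mean, except with probability $3^{-b}d^{-15}$. By (F2), this mean changes by $\tilde O(1)$ if the schedule is replaced by the constant $\beta$. By (A3), the resulting mean is within $O(d^{-15})$ of $\pi_\beta\Theta$. ∎

At a cost of $o(1)$ in total variation, we now take $x_0\sim\pi_{\beta_1}$ and the retained pilot runs to be exactly stationary. Lemma 1(b) then applies at every $t\ge0$.

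By (F1), Lemma 1(a) and Chebyshev's inequality, with high probability $\hat I$, $\hat c$ and $\hat V$ are uniformly within $1/n$ of $I$, $c$ and $V$. We condition on such an outcome of the first half of the pilot. Markov's inequality for polynomials then shows that $\varphi$, $\tilde\varphi$ and their derivatives are $\tilde O(1)$.

*The martingale.* Define
$$W_\beta=\sum_{j=0}^bP_\beta^jG,\qquad U_\beta=\sum_{j=1}^b\big(P_\beta^jG-M(\beta)\big),\qquad \mu_t=W_{\beta_t}(x_t)-P_{\beta_t}W_{\beta_t}(x_{t-1}).$$
Under any temperature rule, the $\mu_t$ are martingale differences. By (F1) they are conditionally sub-Gaussian with scale $\tilde O(1)$. By (A3),
$$G(x_t)-M(\beta_t)=\mu_t+U_{\beta_t}(x_{t-1})-U_{\beta_t}(x_t)+O(d^{-15}).\tag{3}$$
In the stationary chain at fixed $\beta$,
$$\mathbb E\mu_t^2=\mathrm{Var}\,W_\beta-\mathrm{Var}\,P_\beta W_\beta=V(\beta)+O(d^{-15}).\tag{4}$$

*The temperature move.* Let $\hat M_\pm$ be the averages of $\hat M$ over the ladder intervals above and below the current temperature. Let $\delta_\pm\in[1/L,L]$ be $\sqrt d$ times the lengths of these intervals. The up and down moves have probabilities
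$$\tfrac12\big(1\wedge e^{\pm\delta_\pm(G-\hat M_\pm)}\big).$$
By (A4), $I\ge1/L$, so $M_+-M_-\ge L^{-2}$.

Whenever $\hat M_+-\hat M_-\ge L^{-2}/2$, one of the two exponents is at most $-L^{-3}/4$, so the holding probability is $\gtrsim1$. This is also true at the ends of the ladder. In this region the logarithms of all the nonzero move probabilities are $\tilde O(1)$-Lipschitz in $G-\hat M_\pm$. Hence two such rules whose thresholds $\hat M_\pm$ differ by at most $e\le1/n$ have relative entropy $\tilde O(e^2)$.

Let $q(\epsilon\mid\beta,g)$ be the oracle's probability of the move $\epsilon\in\{-1,0,1\}$ when $G=g$, and let $\xi=\partial_g\log q\lesssim1$ be its right derivative. For $|e|\le1/n$,
$$\frac{q(\epsilon\mid\beta,g-e)}{q(\epsilon\mid\beta,g)}=1-e\xi+\rho,\qquad \rho\lesssim e^2+|e|\,\mathbf 1\big\{\min_\pm|g-M_\pm|\le|e|\big\}.\tag{5}$$

To control the indicator we use [5, Theorem 2.7]. For a centred sum of $d$ variables with total variance one, summands bounded by $\gamma$, and a dependency graph of degree at most $\Delta$, it bounds the Kolmogorov distance to the normal law by $75\Delta^{10}d\gamma^3$. Applying this given $x_{t-1}$, and using (A4), we get
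$$\mathbb P\big(\min_\pm|G(x_t)-M_\pm|\le e\ \big|\ \text{past}\big)\lesssim e+d^{-1/2}.\tag{6}$$

### 2.4. Shifting and Tilting a Batch.

Fix any starting temperature $\beta$ and configuration $x_0$, and write $V=V(\beta)$. A batch is the sequence $(x_1,\epsilon_1,\ldots,x_n,\epsilon_n)$ of configurations and moves. Let $\mathbf P$ be its law under the oracle, with expectation $\mathbf E$. Let $\mathcal G=\sigma(\epsilon_1,\ldots,\epsilon_n,x_n)$. Put
$$\eta^\circ=(nV)^{-1/2}\sum_{t\le n-b}\mu_t.$$
Let $\eta$ be $\eta^\circ$ clipped at a level $\tilde O(1)$, chosen so that $\mathbb E(\eta-\eta^\circ)^2\le d^{-40}$ under every temperature rule. In particular, $\eta$ has mean $O(d^{-20})$ under every rule.

The conditional variance of $\mu_t$ is $d^{-1/2}$ times a local sum of $x_{t-1}$. Apply Lemma 1 and (4) for $t>b$, and the bound $\tilde O(1)$ for $t\le b$. This gives
$$\mathbf E\eta^2=1+\tilde O(1/n).\tag{7}$$

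For $|\theta|\le n^{-2}$, we define two perturbations of $\mathbf P$:

- the *shifted* law $\mathbf P^\theta$, in which every temperature move uses $\hat M=M+\theta\sqrt{V/n}$;
- the *tilted* law $\mathbf Q^\theta=e^{-\theta\eta}\,\mathbf P/\mathbf Ee^{-\theta\eta}$.

**Lemma 2.** *Uniformly in the starting state, the densities of $\mathbf P^\theta$ and $\mathbf Q^\theta$ with respect to $\mathbf P$ lie in $[1/2,2]$ and are within $\tilde O(|\theta|)$ of 1 in $L^2(\mathbf P)$. The densities of their restrictions to $\mathcal G$ differ by $\tilde O(n^{-1/6}|\theta|)$ in $L^2(\mathbf P)$.*

*Proof.* Put $e=\theta\sqrt{V/n}$ and $Z=\sqrt{V/n}\sum_t\xi_t$. The $\xi_t$ are bounded martingale differences under $\mathbf P$, so $\|Z\|_4\lesssim1$.

Since $n|e|\lesssim n^{-3/2}$, both densities are uniformly close to 1. Multiplying the factors (5) gives
$$\frac{d\mathbf P^\theta}{d\mathbf P}=1-\theta Z+\tilde O\Big(\sum_t|\rho_t|+n^2e^2\Big).$$
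By (6), the remainder has $L^2$ norm
$$\lesssim n^2e^2+n|e|(|e|+d^{-1/2})^{1/2}\lesssim n^{-1/2}|\theta|.$$
Also $d\mathbf Q^\theta/d\mathbf P=1-\theta\eta+\tilde O(n^{-2}|\theta|)$. This proves the first assertion.

For the second, it suffices to show that
$$\mathbf E[\Psi(\eta-Z)]\lesssim n^{-1/2}\qquad\text{for every }\mathcal G\text{-measurable }\Psi\text{ with }|\Psi|\le1.\tag{8}$$
Indeed, $N=\mathbf E[\eta-Z\mid\mathcal G]$ then satisfies $\|N\|_2\le\|N\|_1^{1/3}\|N\|_4^{2/3}\lesssim n^{-1/6}$.

Generate the sweeps from noises $\omega^1,\ldots,\omega^n$. For each deterministic sequence of moves $\epsilon$ staying on the ladder, let $G_t$ be the resulting value of $G(x_t)$ as a function of $\omega$. Put $\Pi_\epsilon=\prod_tq(\epsilon_t\mid\beta_t,G_t)$. Then $\sum_\epsilon\Pi_\epsilon=1$, and $\mathbf E[\,\cdot\,]=\sum_\epsilon\mathbb E_\omega[\Pi_\epsilon\,\cdot\,]$.

By (A3), outside an event of probability $d^{-20}$, the state $x_n$ is determined by $\epsilon$ and the last $b$ noises. At a cost of $O(d^{-10})$ we may therefore assume that $\Psi$ is a function of these alone, and replace $\eta$ by $\eta^\circ$.

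Fix $\epsilon$. Splitting $W_\beta$ into its local terms gives $\eta^\circ=\sum_{s\le n-b}\sum_i\eta_{s,i}$, with $\eta_{s,i}\lesssim d^{-1/2}$. Given the earlier noises, $\eta_{s,i}$ has mean zero and depends only on components of $\omega^s$ within distance $\tilde O(1)$ of $i$.

Replace those components by the corresponding ones from an independent copy of $\omega$, and call the result $\omega^{s,i}$. Put
$$\Delta^{s,i}_t=G_t(\omega)-G_t(\omega^{s,i})\lesssim_nd^{-1/2}.$$
The replacement leaves $\Psi$ unchanged, and $\mathbb E[\eta_{s,i}(\omega)\mid\omega^{s,i}]=0$. Hence, by (5),
$$\mathbb E[\Psi\,\Pi_\epsilon\,\eta_{s,i}]=\mathbb E\big[\Psi\,\eta_{s,i}\big(\Pi_\epsilon(\omega)-\Pi_\epsilon(\omega^{s,i})\big)\big]=\mathbb E\Big[\Psi\,\Pi_\epsilon\,\eta_{s,i}\Big(\sum_t\xi_t\Delta^{s,i}_t+\rho^{s,i}\Big)\Big].$$
Here $\rho^{s,i}\lesssim_nd^{-1}+d^{-1/2}\sum_t\mathbf 1\{\min_\pm|G_t-M_\pm|\le e_d\}$, for a deterministic $e_d\lesssim_nd^{-1/2}$. Summing over $s$, $i$ and $\epsilon$, and using (6), we obtain
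$$\mathbf E[\Psi\eta^\circ]=\sum_\epsilon\mathbb E\Big[\Psi\,\Pi_\epsilon\sum_t\xi_t\Gamma^\epsilon_t\Big]+\tilde O_n(d^{-1/2}),\qquad \Gamma^\epsilon_t=\sum_{s,i}\eta_{s,i}\Delta^{s,i}_t.\tag{9}$$

Each $\Gamma_t^\epsilon$ is $d^{-1/2}$ times a local sum of the noises, with $n$-dependent constants. By (F1) and a union bound over at most $n3^n$ choices, all the $\Gamma_t^\epsilon$ are within $\tilde O_n(d^{-1/2})$ of their means, except with probability $d^{-10}$.

The mean of $\Gamma_t^\epsilon$ is $\mathrm{Cov}(\eta^\circ,G_t)$ for the fixed schedule $\epsilon$. By (F2), replacing the schedule by the constant $\beta$ changes each $\mathrm{Cov}(\mu_s,G_t)$ by $\tilde O_n(d^{-1/2})$.

For the constant schedule, $\mathrm{Cov}(\mu_s,G_t)$ vanishes when $t<s$, and otherwise equals $\mathbb E[\mu_sP_\beta^{t-s}G(x_s)]$. It is always $\tilde O(1)$, and it is $O(d^{-15})$ when $t>s+b$.

If $2b<t\le n-b$, then by (A3) the terms $t-b\le s\le t$ may be computed in stationarity. There they sum to $\mathbb E[\mu_0W_\beta(x_0)]=\mathbb E\mu_0^2$. So (4) gives
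$$\mathbb E\Gamma^\epsilon_t=\sqrt{V/n}+\tilde O_n(d^{-1/2}).$$
For the other $3b$ values of $t$, we have $\mathbb E\Gamma_t^\epsilon\lesssim n^{-1/2}$. Substituting in (9) proves (8). ∎

Let $\tilde{\mathbf Q}^\theta$ be the law which agrees with $\mathbf P^\theta$ on $\mathcal G$, and has the same conditional law given $\mathcal G$ as $\mathbf Q^\theta$. By Lemma 2,
$$\big\|d\tilde{\mathbf Q}^\theta/d\mathbf Q^\theta-1\big\|_2\lesssim n^{-1/6}|\theta|,\qquad \mathrm{KL}(\tilde{\mathbf Q}^\theta\,\|\,\mathbf Q^\theta)\lesssim n^{-1/3}\theta^2.\tag{10}$$

Couple $X\sim\mathbf P^\theta$ and $Y\sim\tilde{\mathbf Q}^\theta$ by giving them the same moves and final state, and coupling their conditional laws maximally. Write $\mathsf K^\theta(X,dY)$ for the conditional law of $Y$ given $X$. Then $\mathbb P(X\ne Y)\lesssim|\theta|$.

By (7), the mean of $\eta$ under $\mathbf Q^\theta$ is $-\theta+\tilde O(|\theta|/n+d^{-20})$. Together with (10), this shows that $r=\eta(X)-\eta(Y)-\theta$ satisfies
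$$\mathbb Er\lesssim n^{-1/6}|\theta|+d^{-20},\qquad \mathbb Er^2\lesssim n^{-2}.\tag{11}$$
Also $\mathbb E\eta(Y)^2=1+\tilde O(1/n)$.

### 2.5. Two Concentration Bounds.

Let $\beta^{(j)}$ be the first temperature of batch $j$. Define
$$\psi_j=\sqrt{n/V(\beta^{(j)})}\,\varphi(\beta^{(j)}),\qquad A_0=\mathrm{diag}\big(n^6/I(u_k)\big),$$
$$A_j=A_{j-1}+\psi_j\psi_j^\top,\qquad h_j=\psi_j^\top A_{j-1}^{-1}\psi_j.$$
Since $\det A_j=(1+h_j)\det A_{j-1}$, every temperature path satisfies
$$h_j\lesssim n^{-5},\qquad \sum_{j\le J}h_j\le2\log\frac{\det A_J}{\det A_0}\lesssim1.\tag{12}$$
We shall often use $|v|\lesssim n^{-3}|v|_{A_j}$ and $|v|_{A_j^{-1}}\lesssim n^{-3}|v|$.

**Lemma 3.** *Let $y_j$ be real variables known at the end of batch $j$. Suppose that, given the earlier batches, $y_j$ has mean $\bar y_j$ and variance at most a constant $\sigma^2$. Then with high probability*
$$\max_{j\le J}\Big|\sum_{k\le j}\psi_ky_k\Big|_{A_j^{-1}}\lesssim\sigma+\Big(\sum_k\bar y_k^2\Big)^{1/2}.$$

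*Proof.* The contribution of the $\bar y_k$ is bounded by Cauchy–Schwarz, since $\sum_{k\le j}(v^\top\psi_k)^2\le|v|^2_{A_j}$ for all $v$.

Let $N_j$ be the remaining martingale. As $A_j$ is predictable and increasing,
$$\mathbb E\big[|N_j|^2_{A_j^{-1}}\mid\text{past}\big]\le|N_{j-1}|^2_{A_{j-1}^{-1}}+\sigma^2h_j.$$
Let $h^*\lesssim1$ be the deterministic bound on $\sum h_j$ from (12). Then $|N_j|^2_{A_j^{-1}}+\sigma^2(h^*-\sum_{k\le j}h_k)$ is a nonnegative supermartingale. It exceeds $\sigma^2h^*\log d$ at some time with probability at most $1/\log d$. ∎

**Lemma 4.** *Let $\Xi(\beta,\beta',x)=-\Xi(\beta',\beta,x)$, with $|\Xi|\le1$. Let $p_0\gtrsim1$ be a lower bound for the oracle's holding probabilities. For the stationary oracle chain and all $k\ge1$, $u>0$,*
$$\mathbb P\Big(\Big|\sum_{t=1}^k\Xi(\beta_t,\beta_{t+1},x_t)\Big|>u\sqrt k\Big)\le2e^{-p_0u^2/8}.$$

*Proof.* Work in real $L^2$ of the stationary law. The temperature move $Q$ is self-adjoint, with spectrum in $[-1+2p_0,1]$. Therefore
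$$\|Qg\|^2+p_0\|(1-Q)g\|^2\le\|g\|^2.$$
Let $Q_\lambda$ and $\mathcal A$ be the kernel of $Q$ multiplied by $e^{\lambda\Xi}$ and by $\Xi$ respectively. Then $\|\mathcal A\|\le1$, and $\langle g,\mathcal Ag\rangle=0$ by antisymmetry. Hence
$$\|(Q+\lambda\mathcal A)g\|^2=\|Qg\|^2+2\lambda\langle(Q-1)g,\mathcal Ag\rangle+\lambda^2\|\mathcal Ag\|^2\le(1+2\lambda^2/p_0)\|g\|^2.$$
For $|\lambda|\le1$ we have $\|Q_\lambda-Q-\lambda\mathcal A\|\le\lambda^2$, so $\|Q_\lambda\|\le1+2\lambda^2/p_0$.

The sweep is an $L^2$ contraction, so the moment generating function of the sum is at most $e^{2\lambda^2k/p_0}$. Take $\lambda=\pm p_0u/(4\sqrt k)$ if $u\le\sqrt k$. The other case is trivial. ∎

### 2.6. Proof of Theorem 1.

Let $w=(M(u_k))_{k\le m}$, and let $\hat\alpha_j=\hat A_j^{-1}\hat S_j-w$ be the error in the regression coefficients. We shall compare it with an idealised error $\alpha_j$.

A standardised mean of $k$ i.i.d. variables is within Wasserstein-1 distance $k^{-1/2}$ times their standardised third absolute moment of a normal variable [10]. So we can couple the pilot with $\alpha_0\sim N(0,A_0^{-1})$ such that
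$$\mathbb E\,|\bar G-w-\alpha_0|_{A_0}\lesssim n^{-3}.\tag{13}$$

To each batch $X_j$ of the chain we attach a companion $Y_j\sim\mathsf K^{\theta_j}(X_j,\cdot)$, where
$$\theta_j=\psi_j^\top\alpha_{j-1},\qquad \alpha_j=\alpha_{j-1}+A_j^{-1}\psi_j\,\eta(Y_j).\tag{14}$$
The companions have the same temperatures and end states as the $X_j$, so they too join up into a trajectory $Y$.

As a safeguard, we *stop*, and use $\theta_j=0$ instead, from the first $j$ at which $|\alpha_{j-1}|_{A_{j-1}}>L_1$. The level $L_1\lesssim1$ is chosen in Step 1. By (12), we then always have
$$\theta_j\lesssim n^{-5/2},\qquad \sum_j\theta_j^2\lesssim1.$$

We consider three laws for this system, which differ only in the temperature moves of $X_j$:

- under $\mathbb A$, they follow the adaptive rule;
- under $\mathbb S$, we have $X_j\sim\mathbf P^{\theta_j}$;
- under $\mathbb O$, they follow the oracle rule.

In each case $\hat\alpha_j$ is computed from the pilot and the $X$ batches.

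**Step 1. Under $\mathbb S$, stopping is unlikely.** Let $r_j=\eta(X_j)-\eta(Y_j)-\theta_j$. As long as stopping has not affected $\theta_1,\ldots,\theta_j$, equation (14) gives
$$A_j\alpha_j=A_0\alpha_0+\sum_{k\le j}\psi_k\eta(X_k)-\sum_{k\le j}\psi_kr_k.\tag{15}$$
By Lemma 3, with high probability the first two terms have $A_j^{-1}$-norm $\tilde O(1)$ for all $j$, with a bound that does not depend on $L_1$. Take $L_1$ to be twice this bound, and at least 2.

By (11) and Lemma 3, the last term has $A_j^{-1}$-norm $\tilde O(n^{-1/6})$ for all $j$, with high probability. By induction on $j$, with high probability $|\alpha_j|_{A_j}\le L_1$ for all $j\le J$, and no stopping occurs.

**Step 2. Under $\mathbb S$, with high probability,**
$$\max_{j\le J}|\hat\alpha_j-\alpha_j|_{A_j}\lesssim n^{-1/6}.\tag{16}$$

Define
$$\mathcal W(\beta,x)=\tilde\varphi(\beta)U_\beta(x)+\sqrt d\int_\chi^\beta\tilde\varphi\,c.$$
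Put $t_j=jn$. Inserting (3) in (2), summing by parts, and using Lemma 1(a), we find
$$\begin{aligned}\hat A_j\hat\alpha_j={}&\hat A_0(\bar G-w)+\sum_{t\le t_j}\tilde\varphi(\beta_t)\mu_t+\sum_{t\le t_j}\big[\mathcal W(\beta_{t+1},x_t)-\mathcal W(\beta_t,x_t)\big]\\&+\big[\tilde\varphi(\beta_1)U_{\beta_1}(x_0)-\tilde\varphi(\beta_{t_j+1})U_{\beta_{t_j+1}}(x_{t_j})\big]\\&+\sqrt d\int_{\beta_1}^{\beta_{t_j+1}}\tilde\varphi\,(\hat c-c)+O(d^{-8}).\end{aligned}\tag{17}$$
We treat the five terms in turn. Each bound holds for all $j$ simultaneously, with high probability.

*First term.* By (13) and the accuracy of $\hat I$, it differs from $A_0\alpha_0$ by $\tilde O(1/n)$ in $A_j^{-1}$-norm.

*Second term.* Replace $\tilde\varphi(\beta_t)$ by its value at the start of the batch. The error is a martingale whose increments have variance $\tilde O(n^2/d)$. By Doob's inequality its Euclidean norm is $\tilde O(n)$, so its $A_j^{-1}$-norm is $\tilde O(n^{-2})$.

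What remains is $\sum_{k\le j}\psi_ky_k$, where
$$y_k=\frac{V(\beta^{(k)})}{\hat V(\beta^{(k)})}\,\big(nV(\beta^{(k)})\big)^{-1/2}\sum_{t\text{ in batch }k}\mu_t.$$
The difference $y_k-\eta(X_k)$ has conditional mean $O(d^{-20})$ and conditional variance $\tilde O(1/n)$. By Lemma 3, the second term equals $\sum_{k\le j}\psi_k\eta(X_k)$ up to $\tilde O(n^{-1/2})$ in $A_j^{-1}$-norm.

*Third and fourth terms.* Differentiating $\pi_\beta U_\beta=0$ gives
$$\pi_\beta(\partial_\beta U_\beta)=-\sqrt d\,\mathrm{Cov}_{\pi_\beta}(G,U_\beta)=-\sqrt d\,c(\beta)+O(d^{-15}).$$
Both $U_\beta$ and $\partial_\beta U_\beta$ are local sums up to constants. So Lemma 1(b) shows that, for all $t\le T$ and all $\beta$ equal or adjacent to $\beta_t$,
$$U_\beta(x_t)\lesssim1,\qquad \partial_\beta U_\beta(x_t)+\sqrt d\,c(\beta)\lesssim1.$$
Also $\partial_\beta^2U_\beta\lesssim\sqrt d$ everywhere, by (F2) and Lemma 1(a). Thus the fourth term is $\tilde O(1)$. By Taylor's theorem, each summand in the third term is $\tilde O(d^{-1/2})$.

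Clip the components of these summands at that level. They remain antisymmetric functions of $(\beta_t,\beta_{t+1})$. We apply Lemma 4 to them, and also to $\sqrt d(\beta_{t+1}-\beta_t)/L$.

Under $\mathbb O$, the initial law has density $\tilde O(\sqrt d)$ with respect to the stationary law. So for any fixed $C$, outside an event $E$ with $\mathbb O(E)\le\exp(-(\log d)^C)$, the partial sums of the clipped terms are $\tilde O(\sqrt{T/d})=\tilde O(1)$, and
$$\sqrt d\,|\beta_t-\beta_s|\lesssim\sqrt{t-s}\qquad\text{for all }s<t\le T+1.\tag{18}$$
By Lemma 2 and the chain rule, $\mathrm{KL}(\mathbb S\|\mathbb O)\lesssim\mathbb E_{\mathbb S}\sum_j\theta_j^2\lesssim1$. The entropy inequality
$$\mathbb S(E)\le\frac{\mathrm{KL}(\mathbb S\|\mathbb O)+\log2}{\log(1/\mathbb O(E))}$$
therefore gives $\mathbb S(E)\to0$ if $C$ is large enough. So the third and fourth terms have $A_j^{-1}$-norm $\tilde O(n^{-3})$.

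*Fifth term.* Fix $v\in\mathbb R^m$, and let $p=v^\top\varphi$. We first note that
$$|v|_{\hat A_j}=\big(1+\tilde O(1/n)\big)|v|_{A_j}.\tag{19}$$
Indeed, the weights in the two quadratic forms have ratio $1+\tilde O(1/n)$. Moving each $\beta_t$ to the start of its batch changes the vector $(p(\beta_t))_{t\le T}$ by $\tilde O(n|v|)\lesssim n^{-2}|v|_{A_j}$ in Euclidean norm.

Next we claim that (18) implies
$$\sqrt d\,\Big|\int_{\beta_1}^{\beta_{t_j+1}}|p|\Big|\lesssim|v|_{\hat A_j}.\tag{20}$$
We have $p\lesssim|v|$, and the region where $|p|\le|v|/d$ contributes at most $|v|$. Since $p$ is a polynomial of degree less than $m$, the rest of the range splits into $\tilde O(1)$ intervals, on each of which $|p|$ varies by a factor of at most 2.

Consider one such interval, of length $\varrho/\sqrt d$. If $\varrho\le4L$, it contributes $\tilde O(|v|)$. Otherwise, the chain has crossed it, and so has moved a distance at least $\varrho/(2\sqrt d)$ during some stretch of time spent inside it. By (18), that stretch lasts $\gtrsim\varrho^2$ steps. Therefore
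$$\varrho\min|p|\lesssim\Big(\sum_{t\le t_j}p(\beta_t)^2\Big)^{1/2}\lesssim|v|_{\hat A_j},$$
where the minimum is over the interval. This proves (20). As $|\hat c-c|\le1/n$, duality and (19) show that the fifth term has $A_j^{-1}$-norm $\tilde O(1/n)$.

Comparing (17) with (15) now gives $|\hat A_j\hat\alpha_j-A_j\alpha_j|_{A_j^{-1}}\lesssim n^{-1/6}$. Together with (19) and $|\alpha_j|_{A_j}\lesssim1$, this proves (16).

**Step 3. $\|\mathbb A-\mathbb S\|_{TV}\to0$.** Call batch $j$ *good* if stopping has not occurred and the bound in (16) holds at $j-1$. This is known at the start of the batch.

In a good batch, the shifted rule has thresholds $M_\pm+\varphi(\beta^{(j)})^\top\alpha_{j-1}$. The adaptive rule has thresholds $M_\pm$ plus the averages of $\varphi^\top\hat\alpha_{j-1}$ over the adjacent intervals, up to $d^{-10}$. Since $|\hat\alpha_{j-1}|\lesssim n^{-3}$, the thresholds differ by
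$$\tilde O\big(n^{-1/6}\sqrt{h_j/n}+n^{-2}d^{-1/2}\big).$$

Let $\mathbb A'$ follow the adaptive rule until the first batch which is not good, and the shifted rule from then on. The entropy bound for a single move from Section 2.3, with the chain rule, gives
$$\mathrm{KL}(\mathbb S\|\mathbb A')\lesssim n^{-1/3}\,\mathbb E_{\mathbb S}\sum_jh_j+n^{-4}T/d\lesssim n^{-1/3}.$$
By Pinsker's inequality and Steps 1 and 2, all batches are good with high probability under $\mathbb A'$. The laws $\mathbb A$ and $\mathbb A'$ agree on that event, which proves the claim.

**Step 4. Integrating out the error.** We define two laws for the pair $(\alpha_0,Y)$:

- under $\mathbb T$, we have $\alpha_0\sim N(0,A_0^{-1})$ and, successively, $Y_j\sim\mathbf Q^{\theta_j}$;
- under $\mathbb G$, the trajectory $Y$ is an oracle chain, and $\alpha_J\sim N(0,A_J^{-1})$ conditionally on $Y$.

The second definition determines $\alpha_0$, because by (14) the difference $\alpha_J-\alpha_0$ is a function of $Y$.

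Under $\mathbb S$, the conditional law of $Y_j$ is $\tilde{\mathbf Q}^{\theta_j}$. So by (10), the relative entropy of the $\mathbb S$-law of $(\alpha_0,Y)$ with respect to $\mathbb T$ is $\tilde O(n^{-1/3})$.

Write $\eta_j=\eta(Y_j)$. If no stopping occurs, completing the square in (14) gives
$$|\alpha_{j-1}|^2_{A_{j-1}}+(\eta_j+\theta_j)^2=|\alpha_j|^2_{A_j}+\frac{\eta_j^2}{1+h_j}.$$
Sum this over $j$, and use $\det A_j=(1+h_j)\det A_{j-1}$. On the event of no stopping,
$$\log\frac{d\mathbb T}{d\mathbb G}=\sum_j\Big(\frac{\theta_j^2}2-\log\mathbf E_je^{-\theta_j\eta}\Big)+\frac12\sum_j\Big(\frac{h_j\eta_j^2}{1+h_j}-\log(1+h_j)\Big),\tag{21}$$
where $\mathbf E_j$ is the oracle expectation from the starting state of batch $j$.

By (7), the first sum is $\tilde O(1/n)$. By (12), the second sum equals $\sum_jh_j(\eta_j^2-1)+\tilde O(n^{-5})$. Under $\mathbb S$, the conditional means of the terms $h_j(\eta_j^2-1)$ add up to $\tilde O(1/n)$, and their conditional variances add up to $\tilde O(n^{-5})$.

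So (21) tends to zero in $\mathbb S$-probability, and hence in $\mathbb T$-probability. It follows that
$$\|\mathbb T-\mathbb G\|_{TV}=\mathbb E_{\mathbb T}\big(1-d\mathbb G/d\mathbb T\big)_+\to0.$$

**Step 5. Conclusion.** By Steps 3 and 4, the pair $(\alpha_0,Y)$ under $\mathbb A$ can be coupled with $(\alpha_0^*,Y^*)\sim\mathbb G$ so that they are equal with high probability. We take $Y^*$ as the oracle chain. Since $X_j$ and $Y_j$ always share their moves and final state, (i) and the first part of (ii) follow.

Under $\mathbb S$, the expected number of batches with $X_j\ne Y_j$ is
$$\lesssim\mathbb E\sum_j|\theta_j|\lesssim\sqrt J.$$
Since $n\sqrt J\lesssim\sqrt{nd}$, Markov's inequality and Step 3 give the rest of (ii).

Finally, let $A_J^*$ and $\alpha_J^*$ be computed from $(\alpha_0^*,Y^*)$, and put
$$\zeta=z^\top\alpha_J^*\big/|z|_{(A_J^*)^{-1}}.$$
This is standard normal conditionally on $Y^*$. By Lemma 1(a), $\hat R-R=z^\top\hat\alpha_J+O(d^{-9})$. Also $\hat s\gtrsim1$, because $\|\hat A_J\|\lesssim d$ and the entries of $z$ sum to $(1-\chi)\sqrt d$. So (iii) follows from (16), (19) and Step 3. ∎

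### 2.7. Relation to Previous Literature.

Choosing tempering weights from average energies goes back at least to Park and Pande [16], and Nguyen, Okamoto and Derreumaux [15] update them during the run. The same idea underlies the adaptive biasing force method [6]. Our algorithm is a smoothed member of this family. Its lag correction is the linear response term familiar from the theory of thermodynamic friction [19].

Rigorous work on learning the weights has mainly concerned a fixed target and a long run. This includes convergence of Wang–Landau algorithms [1, 8], and the asymptotic variance results for self-adjusted mixture sampling [20] and Times Square sampling [17]. A related scheme for the infinite switch limit appears in [14]. Theorem 1 concerns a different regime: the dimension grows, and the comparison holds from the first step, while the weights are still far from convergence.

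The closest result in spirit is that of Lelièvre, Rousset and Stoltz [12]. For a mean-field adaptive biasing force dynamics, they show that the law of the reaction coordinate solves the heat equation at all times. There the bias is an exact conditional expectation, so there is no statistical error. We are not aware of an earlier pathwise comparison with the oracle for a single chain learning from its own noisy history.

Several tools in the proof are standard. The square completed in Step 4 is that of recursive residuals [4], and Lemma 3 uses the determinant argument of stochastic regression [11]. The local resampling in Lemma 2 comes from Stein's method [5]. Lemma 4 is an exponential form of the principle that antisymmetric functionals of reversible chains are at most diffusive [7].

## 3. Examples

### 3.1. Product Targets.

Let $H=\sum_ig(x_i)$, where $g$ is bounded and not almost surely constant under a probability measure $\nu_0$, and let $\nu=\nu_0^{\otimes d}$. Suppose a sweep updates each coordinate once by a reversible kernel satisfying (A2) and $p_\beta(x,\cdot)\ge\gamma\nu_0$, for a fixed $\gamma>0$. Examples are the heat-bath kernel, and random-walk Metropolis on a bounded interval with Gaussian proposals.

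Then (A1) is immediate. For (A3), let each site be redrawn from $\nu_0$ with probability $\gamma$, regardless of its state and temperature. For (A4), the one-sweep variance of $G$ is at least $\gamma\,\mathrm{Var}_{\nu_0}(g)$. Also $V\ge\gamma I/2$, since the spectral radius of $p_\beta$ on centred functions is at most $1-\gamma$. So Theorem 1 applies, although one sweep need not bring the chain close to equilibrium.

The heat-bath kernel gives the reset model of [2, 18]. Here $g=\log f$ may be unbounded, provided that $\int f^\beta<\infty$ on an open interval containing $B$. Indeed, restricting to $|g|\le(\log d)^2$ removes a probability smaller than every power of $d$, and so changes both algorithms by $o(1)$ in total variation.

**Corollary 1.** *Consider the reset model for such a product target, with non-constant $g$ and spacings $\ell(\beta)/\sqrt d$, where $\ell$ is positive and $C^1$. The adaptive temperature process, speeded up by a factor $d$, has the same diffusion limit as the oracle's. Its speed is maximised at acceptance rate 0.234.*

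*Proof.* Theorem 6 of [18] states that the oracle process converges to a reflected diffusion with variance coefficient $2\ell^2\Phi(-\ell I^{1/2}/2)$, where $\Phi$ is the standard normal distribution function, and that this is maximised at that acceptance rate. Since $T/d\to\infty$, Theorem 1(i) transfers the convergence to the adaptive process. ∎

The two chains make identical jumps with high probability. So the factor of two over MCMCMC in [2, Corollary 1] is also attained without knowledge of $\mathcal Z$.

### 3.2. Ising Distribution.

Let $H=\kappa\sum_{i\sim k}x_ix_k$ on a square of $d$ sites with free boundary, where $0<\kappa<\frac12\log(1+\sqrt2)$. A sweep applies heat-bath updates to the even sites, then the odd sites, then the even sites again. Assumptions (A1) and (A2) are clear.

The sweep is a positive semidefinite operator, so $V\ge I$. Before the last layer, each even site has a nonzero neighbour sum with probability bounded below, whatever the starting state. That layer alone therefore gives $G$ a variance bounded below, proving (A4).

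For (A3), realise the updates monotonically by uniform variables, and fix $\beta\in B$. The model has strong spatial mixing at this temperature, so the alternating scan mixes in $O(\log r)$ sweeps on squares of side $r$ [3, Remark 2 and Theorem 1.5].

The spin at a given site after $r$ sweeps can be computed within a square of side at most $7r$. By monotonicity, it depends on the initial state with probability at most $Ce^{-r/(C\log r)}$.

Except with probability $O(r^3\delta)$, none of the uniform variables involved is close enough to a threshold to distinguish temperatures within $\delta$ of $\beta$. So we can fix $r$, and then $\delta$, such that the spin is independent of the initial state for *all* schedules in $[\beta-\delta,\beta+\delta]$, except with a probability $p$ satisfying $(7r)^2p\le1/2$.

Dependence after $kr$ sweeps requires a chain of $k$ such failures in successive time blocks. This has probability at most $2^{-k}$. A union bound over the sites, and compactness of $B$, give (A3) with $O(\log d)$ sweeps. So Theorem 1 applies.

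### 3.3. Identical Modes.

Suppose the target consists of finitely many copies of a system satisfying (A1)–(A4), with the same $H$ on each. Suppose also that the chain can change copy only at the hottest temperature, where the copy is redrawn at random. This is a special case of the multimodal model proposed in [2, Section 5.3].

The sequence of copies visited is a function of the temperature path and independent randomness. So the coupling in Theorem 1 extends, and with high probability the adaptive chain changes mode at exactly the same times as the oracle.

## 4. Comparison with Fixed Weights

A common practice is to estimate the weights in a preliminary phase and then fix them. A standard two-point argument shows that a short preliminary phase cannot succeed, whatever estimator is used.

Take $x_i\in\{0,1\}$, $H=\sum_ix_i$, and a ladder containing 0 and 1. Let $\nu^\pm$ be the product measures with log-odds $\pm\gamma$, where $\gamma=(kd)^{-1/2}$. With heat-bath sweeps, both targets satisfy (A1)–(A4).

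**Proposition 1.** *Suppose a procedure is not told which of these two targets it faces. It observes $k$ exact samples at adaptively chosen temperatures, and then fixes its weights. For at least one of the targets, with probability at least $1/4$, the resulting chain gives stationary probability at most $\exp(-\sqrt{d/k}/8)$ to one of the two extreme temperatures.*

*Proof.* At any temperature, the relative entropy between the two laws of a sample is at most $d(2\gamma)^2/8=1/(2k)$. By the chain rule and Pinsker's inequality, the two laws of the output are within $1/2$ in total variation.

The two values of $R$ are
$$R^\pm=d\log\frac{1+e^{1\pm\gamma}}{1+e^{\pm\gamma}}.$$
The derivative of $\log(1+e^{1+u})-\log(1+e^u)$ exceeds $1/8$ on $[-1,1]$, so $R^+-R^->\sqrt{d/k}/4$.

Hence, for one of the targets, the estimate $\hat R$ implied by the weights errs by at least $\sqrt{d/k}/8$, with probability at least $1/4$. The ratio of the stationary probabilities of the two extreme temperatures is $e^{R-\hat R}$. ∎

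Thus fixed weights need $k$ of order at least $d/\log^2d$ merely to visit both ends of the ladder with polynomial frequency. After a polylogarithmic pilot, fixing the weights can lose a factor $\exp(d^{1/2-o(1)})$. Continuing to update them, after the same pilot, asymptotically loses nothing.

## 5. Discussion and Future Work

### 5.1. Diagnostics.

Under (A1)–(A4), acceptance rates, temperature histograms and round-trip counts from the adaptive run have asymptotically the oracle's distribution, however poor the current weights are. Such diagnostics therefore cannot show that it is safe to stop adapting. The quantity $\hat s$ does measure the error, and Theorem 1(iii) justifies the usual normal confidence interval for $R$.

### 5.2. Unequal Modes and Critical Points.

Assumption (A3) excludes phase transitions within $B$, and Section 3.3 covers only identical modes. Some restriction is natural, since a chain which has not yet visited a mode has no information about its weight. For unequal modes we expect the estimation noise to remain invisible, while the proportions of time spent in the modes feed back into the weights. We have not proved this.

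### 5.3. Other Estimators.

Our proof needs a regression with few coefficients. It does not cover the simpler scheme which keeps a separate running average at every temperature, and we do not know whether that scheme has the oracle's diffusion limit. Nor does the proof allow the lag correction in (2) to be dropped when $c\ne0$. On the time scale $d$, that term has the same order as the statistical noise.

### 5.4. Implementation.

We have made no attempt to optimise the exponents $a_1$ and $a_2$, and the pilot size $n^6$ is dictated by the proof. The result is asymptotic, and it would be useful to know how short a pilot suffices at moderate $d$.
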